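# Calculating the Minimum of a Convex Polynomial in a Doubly Logarithmic Number of Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex polynomial of degree at most $d$ that is bounded below on $R^n$ can be minimized deterministically, to within $\epsilon$, in $(nd)^{O(1)}\log\log(4+\Delta/\epsilon)$ operations, where $\Delta$ is the initial error. An operation is an exact arithmetic operation, a comparison, a root taken to within a factor of two, or an evaluation of the polynomial or its gradient. No radius, condition number, or nondegeneracy assumption enters. Consequently, finding the sign of the unconstrained minimum of a convex integer polynomial, with the degree given in unary, reduces in polynomial time to the problem PosSLP. The converse reduction holds already in degree six.

**Key Words.** Convex polynomials, cone of directions of constancy, degenerate minimizers, arithmetic complexity, PosSLP.

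## 1. Introduction

For a convex polynomial $f:R^n\to R$, the *cone of directions of constancy* is the subspace
$$D_f=\{u\in R^n: f(x+tu)=f(x)\text{ for all }x\in R^n,\ t\in R\}.$$
If $f^*=\inf f$ is finite, the minimizers of $f$ form a translate of $D_f$. Wolkowicz (Ref. 1) calculated $D_f$ by restricting $f$, again and again, to the orthogonal complement of a gradient. The number of steps does not depend on the conditioning of $f$. We ask whether the position of the solution set can also be found at a cost that is independent of conditioning.

This position is usually irrational, so it must be approximated. Near a nondegenerate minimizer, Newton's method needs $O(\log\log(1/\epsilon))$ steps. At a degenerate minimizer it may converge only linearly, and near-degeneracy can delay its fast phase for arbitrarily long. We show that, for every convex polynomial of degree at most $d$ that is bounded below, and every starting point $x_0$,
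$$(nd)^{O(1)}\log\log(4+\Delta/\epsilon),\qquad \Delta=f(x_0)-f^*,$$
operations of the kinds listed in Section 2 suffice to reach error $\epsilon$ (Theorem 4.1). The polynomial is accessed only through its values and gradients.

Earlier general bounds are either logarithmic in $1/\epsilon$ or exponential in $n$. Slot, Steurer, and Wiedmer (Ref. 2) minimize a rational convex polynomial over a polyhedron in time polynomial in the input length and $\log(1/\epsilon)$. Renegar obtained doubly logarithmic arithmetic bounds for roots in one variable (Ref. 3), and for general real algebraic problems with a factor $d^{O(n)}$ and a bound on the radius (Ref. 4). Our bound counts operations on exact numbers, as Renegar's do. We do not treat inequality constraints or claim a better bit complexity than Ref. 2, and we make no attempt to optimize the exponent of $nd$.

The double logarithm makes exponentially many correct digits affordable, and these decide exact questions. Ref. 2 leaves open the complexity of deciding whether a convex polynomial of degree four or more takes a nonpositive value on a polyhedron. Theorem 5.1 classifies the unconstrained problem for every degree bound $d\ge6$. It is polynomial-time equivalent to PosSLP (Ref. 5), the problem of deciding whether a straight-line program computes a positive integer. For quartics we obtain only the reduction to PosSLP.

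Several ingredients have precedents. Estimate (1) below appears in Ref. 6. Schulz (Ref. 7) showed that a convex function of finite type is asymptotically weighted homogeneous at a point. We need a quantitative form of this fact at all scales. Replacing a multiple root by a simple root of a derivative is classical (e.g., Ref. 3) and underlies maximal contact in the resolution of singularities. Our step control follows quadratic interval refinement (Refs. 8, 9). The point on which the present method turns is that convexity makes the relevant derivatives almost *affine*. Their zero sets are then almost hyperplanes, and an elimination like that of Ref. 1 intersects them in $n$ steps.

## 2. Preliminaries

Let $f$ be a convex polynomial of degree at most $d$, where $d\ge2$. Logarithms have base 2, and $|\cdot|$ is the Euclidean norm or the associated operator norm. An *operation* is one of the following:

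- an addition, subtraction, multiplication, division, or comparison;
- an evaluation of $f$ or $\nabla f$;
- a *rough root*, which, given $a>0$ and an integer $1\le j\le d+1$, returns some $b$ with $b\le a^{1/j}\le2b$.

A computation is *cheap* if it uses $(nd)^{O(1)}$ operations.

A positive number is *moderate* if it is at most $2^{(nd)^c}$ for an absolute constant $c$. We write $a\lesssim b$ if $a\le\Gamma b$ for a moderate $\Gamma$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants $c$ do not depend on $f$, so the algorithm may use these bounds.

By Lagrange interpolation, the largest coefficient modulus of a polynomial of degree at most $d$ in at most $n+1$ variables is $\asymp$ its maximum modulus on the unit cube, or on the unit ball. Interpolation also gives the coefficients of $t\mapsto f(x+tv)$ and $t\mapsto\nabla f(x+tv)$ cheaply.

If $p(t)=\sum_{j=2}^db_jt^j$ is convex, then $0\le p(st)\le p(t)$ for $0\le s\le1$. Hence
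$$p(t)\asymp\max_j|b_jt^j|\qquad\text{for all }t\in R.\tag{1}$$
Put $f_x(u)=f(x+u)-f(x)-\nabla f(x)^Tu$. By (1),
$$\min(t^2,|t|^d)\,f_x(u)\lesssim f_x(tu)\lesssim\max(t^2,|t|^d)\,f_x(u).\tag{2}$$

We first remove the directions of constancy. The algorithm of Ref. 1 finds the cone of directions of constancy of a differentiable, faithfully convex function with $O(n^2)$ gradient evaluations and polynomially many arithmetic operations. Apply it to $f_{x_0}$, and call the resulting subspace $D$. If $\nabla f(x_0)$ is not orthogonal to $D$, then $f$ is unbounded below. Otherwise $D=D_f$, and we restrict $f$ to $x_0+D^\perp$. If this set is a point, we are done.

The restricted function is affine on no line. Indeed, the nonnegative function $f_{x_0}$ would be constant on the corresponding line, whose direction would then lie in $D$. Thus we may assume that $f_x(u)>0$ for all $x$ and all $u\ne0$. By (2), $f$ then has a unique minimizer.

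**In the lemmas and proofs of Sections 2–4, we translate so that this minimizer is $0$ and $f^*=0$.** The computations do not use this normalization.

Write $f=a_2+\dots+a_d$, with $a_j$ homogeneous of degree $j$. For $r\in R$, define
$$\|u\|_r=\max_j|2^{-r}a_j(u)|^{1/j}.$$
Then $\|tu\|_r=|t|\,\|u\|_r$. By (1),
$$f(u)\lesssim2^r\max(\|u\|_r^2,\|u\|_r^d),\qquad f(u)\lesssim2^r\ \Rightarrow\ \|u\|_r\lesssim1.\tag{3}$$
Also by (1), $\|u\|_r\asymp1$ on the boundary of the symmetric convex body $\{u:f(u)+f(-u)\le2^r\}$. John's ellipsoid theorem therefore gives a Euclidean norm $|\cdot|_r\asymp\|\cdot\|_r$. In particular, $\|\cdot\|_r$ satisfies the triangle inequality, for any number of terms, up to a moderate factor.

The first lemma is a quantitative version of the elimination in Ref. 1.

**Lemma 2.1.** Given $x$ and $\rho=2^r>0$, one can cheaply compute a nonsingular matrix $U$, with columns $u_i$, such that
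$$f_x(u_i)\asymp\rho,\qquad f_x(u)\lesssim\rho\ \Rightarrow\ |U^{-1}u|\lesssim1.$$
If $f(x)\le\rho$, then $|U^{-1}u|\asymp\|u\|_r$ for all $u$.

We call $U$ a *frame* at $(x,\rho)$.

**Proof.** For $i=1,\dots,n$, choose $w\ne0$ orthogonal to the previously computed vectors $g_1,\dots,g_{i-1}$. Compute $f_x(tw)=\sum_jb_jt^j$. With rough roots, find $t$ within a factor of two of $\min_{b_j\ne0}(\rho/|b_j|)^{1/j}$. Set
$$u_i=tw,\qquad g_i=\nabla f_x(u_i).$$
By (1), $f_x(u_i)\asymp\rho$. Convexity gives
$$f_x(u_i)\le g_i^Tu_i\le f_x(2u_i),\qquad \pm g_i^Tu\le f_x(\pm u)+g_i^Tu_i.$$
So, by (2), $g_i^Tu_i\asymp\rho$, and $|g_i^Tu|\lesssim\rho$ whenever $f_x(u)\lesssim\rho$. The matrix $T=(g_i^Tu_k/\rho)$ is therefore triangular, with diagonal entries $\asymp1$ and all entries of modulus $\lesssim1$. Cramer's rule gives $|T^{-1}|\lesssim1$. The first assertion follows from
$$U^{-1}u=T^{-1}(g_i^Tu/\rho)_{i=1}^n.$$

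Now let $f(x)\le\rho$, so that $\|x\|_r\lesssim1$. We use the identity
$$f(x+u)+f(x-u)=2f(x)+f_x(u)+f_x(-u),$$
all of whose terms are nonnegative. If $\|u\|_r=1$, the left side is $\lesssim\rho$, and so $|U^{-1}u|\lesssim1$. If $u=u_i$, the right side is $\lesssim\rho$, and so $\|u_i\|_r\lesssim1$. These two facts give the last assertion. $\square$

**Lemma 2.2.** There are a cheap test and a moderate $\Gamma_0\ge1$ such that the test accepts $(x,\rho)$ only if $f(x)\le\rho$, and accepts whenever $f(x)\le\rho/\Gamma_0$.

**Proof.** Compute a frame $U$ at $(x,\rho)$. Let $\Gamma$ be the moderate bound for $|U^{-1}u|$ on $S=\{u:f_x(u)\le\rho\}$. Accept if
$$\Gamma\,|U^T\nabla f(x)|<\rho.$$
In that case $|\nabla f(x)^Tu|<\rho$ on $S$, and so $f(x+u)>f(x)$ on the boundary of $S$. The minimizer thus lies in $x+S$, and convexity gives $f(x)<\rho$.

Conversely, suppose that $f(x)\le t^2\rho$ with $0<t\le1$. Since $f(x\pm tu_i)\ge0$,
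$$t\,|\nabla f(x)^Tu_i|\le t^2\rho+\max_\pm f_x(\pm tu_i)\lesssim t^2\rho.$$
So the test accepts once $1/t$ exceeds a moderate number. $\square$

**Lemma 2.3.** Given $x$ and $\rho>0$ with $f(x)\le\rho$, one can cheaply find $x'$ with $f(x')\le\rho/2$.

**Proof.** We use the ellipsoid method. By Lemma 2.1 and (3), the set $E=\{z:|U^{-1}(z-x)|\le\Gamma\}$ contains $0$ for a suitable moderate $\Gamma$, and $f\lesssim\rho$ on $E$. By convexity, $f\le\rho/2$ on a copy $E'$ of $E$ shrunk toward $0$ by a moderate factor.

Start from $E$. Let the current ellipsoid be $\{c+w:w^TM^{-1}w\le1\}$. If $\nabla f(c)=0$, return $c$. Otherwise, use a rough root to find a positive multiple $g$ of $\nabla f(c)$ with $\gamma=g^TMg\in[1/4,1]$. The half of the ellipsoid where $g^Tw\le0$ lies in the new ellipsoid
$$w^TM^{-1}w+n^{-1}(g^Tw)(g^Tw+1)\le1.$$
The ratio of the volumes is at most
$$\bigl(1+\gamma/(4n^2)\bigr)^{n/2}(1+\gamma/n)^{-1/2}\le e^{-1/(32n)}.$$
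As long as every center has $f(c)>\rho/2$, all the ellipsoids contain $E'$. Hence the best of the first $(nd)^{O(1)}$ centers serves as $x'$. $\square$

## 3. Elimination

We show that $f$ is close to a weighted homogeneous polynomial at every scale that is far from at most $nd$ exceptional ones. At such a scale, $n$ elimination steps locate the minimizer very accurately.

For $u\ne0$, let $m_r(u)$ be the largest $j$ that attains the maximum in the definition of $\|u\|_r$. The function $r\mapsto\log\|u\|_r$ is convex and piecewise linear, with right derivative $-1/m_r(u)$. So $m_r(u)$ is nondecreasing in $r$.

Let $N_j(r)$ be the largest dimension of a subspace whose nonzero vectors all satisfy $m_r(u)\le j$. Then $N_1=0$, $N_d=n$, and each $N_j$ is a nonincreasing function with values in $\{0,\dots,n\}$. Call $r$ *critical* if some $N_j$ is discontinuous at $r$. There are at most $nd$ critical numbers. An interval is *quiet* if it contains none of them.

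**Lemma 3.1.** There is an $L=(nd)^{O(1)}$ with the following property. Suppose that $h\ge L$ and that $[r-2h,r+2h]$ is quiet. Then $R^n$ is a direct sum of subspaces $V_m$, with $m$ even and $2\le m\le d$, such that
$$\Big\|\sum_mu_m\Big\|_{r+s}\asymp\max_m2^{-s/m}\|u_m\|_r\qquad(u_m\in V_m,\ |s|\le h),\tag{4}$$
$$a_m(v)=2^r\|v\|_r^m\qquad(v\in V_m).\tag{5}$$

**Proof.** Dividing $f$ by $2^r$, we may take $r=0$. Each $N_j$ is constant on $[-2h,2h]$. Choose a moderate $\Gamma\ge1$ with $\Gamma^{-1}|u|_s\le\|u\|_s\le\Gamma|u|_s$ for all $u$ and $s$.

First, let us construct the subspaces. Put $a=-2h$ and $b=-3h/2$. Fix $1\le j<d$, and let $\omega$ be the midpoint of $[1/(j+1),1/j]$. Consider the quadratic form
$$\psi(u)=|u|_b^2-2^{-2\omega(b-a)}|u|_a^2.$$
If $m_a(u)\ge j+1$, then $\|u\|_b\ge2^{-(b-a)/(j+1)}\|u\|_a$. If $m_b(u)\le j$, then $\|u\|_b\le2^{-(b-a)/j}\|u\|_a$. For $h>8d^2\log\Gamma$, it follows that $\psi(u)>0$ in the first case and $\psi(u)<0$ in the second.

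Diagonalize $\psi$ to write $R^n=Y_j\oplus Z_j$, with $\psi\le0$ on $Y_j$ and $\psi\ge0$ on $Z_j$. Then $m_a\le j$ on $Y_j\setminus\{0\}$, so that $\dim Z_j\ge n-N_j$. Also, $m_b\ge j+1$ on $Z_j\setminus\{0\}$.

For $2\le m\le d$, choose a subspace $E_m$ of dimension $N_m$ on which $m_{2h}\le m$. Put $V_m=E_m\cap Z_{m-1}$. Then $\dim V_m\ge N_m-N_{m-1}$, so these dimensions add up to at least $n$. A nonzero $v\in V_m$ has $m_s(v)=m$ for $|s|\le3h/2$. Hence
$$\|v\|_s=2^{-s/m}\|v\|_0\quad(|s|\le3h/2),\qquad|a_m(v)|=\|v\|_0^m.\tag{6}$$

Next, let us prove (4). The upper bound follows from the triangle inequality. For the lower bound, consider the functions $s'\mapsto\log\|u_m\|_{s'}$ with $u_m\ne0$. By (6), they are affine for $|s'|\le 3h/2$, and their slopes differ by at least $d^{-2}$. The set of such $s'$ at which some two of them differ by less than $\log(2d\Gamma^2)$ has measure at most
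$$L_0=d^4\log(2d\Gamma^2).$$
Take $L\ge2(L_0+1)$, and choose $s'\in[s,s+L_0+1]$ outside this set. There one term dominates, and
$$\Big|\sum_mu_m\Big|_{s'}\ge\tfrac12\max_m|u_m|_{s'}.$$
Passing from $\|\cdot\|_{s'}$ to $\|\cdot\|_s$ costs a factor of at most $2^{L_0+1}$. This proves (4). In particular, the sum of the $V_m$ is direct, and by the dimension count it equals $R^n$.

Finally, let $v\in V_m$ and $\|v\|_0=1$. By (6),
$$|a_j(v)|\le2^s\|v\|_s^j=2^{s(1-j/m)}\qquad(|s|\le h).$$
So $|a_j(v)|\le2^{-h/d}<1/d$ for $j\ne m$, while $|a_m(v)|=1$. Since $f(\pm v)\ge0$, we get $a_m(\pm v)=1$. Thus $V_m=\{0\}$ for odd $m$, and (5) holds. $\square$

We write $u_m$ for the component of $u$ in $V_m$, and we put
$$\eta=2^{-h/(2d^2)}.$$
The next lemma says that the derivative of order $m-1$ along $V_m$ is almost a linear function that vanishes at the minimizer.

**Lemma 3.2.** In the situation of Lemma 3.1, suppose that $r=0$ and that the coordinates satisfy $|u|\asymp\|u\|_0$. Let $v\in V_m$ with $|v|\lesssim1$, and write
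$$f(z+tv)=\sum_kc_k(z)t^k.$$
Then all coefficients of the polynomial $c_{m-1}(z)-\nabla a_m(v)^Tz_m$ have modulus $\lesssim\eta$.

**Proof.** Choose an orthonormal basis in each $V_j$. By (4), the change to the resulting coordinates and its inverse have moderate norm, so we may work in these coordinates. Give the coordinates of $V_j$ weight $1/j$, and give $t$ weight $1/m$.

Let $|s|\le h$. If every variable of weight $w$ has modulus at most $2^{sw}$, then $0\le f(z+tv)\lesssim2^s$, by (3) and (4). Taking $s=\pm h$ shows that a monomial of total weight $w$ has a coefficient of modulus
$$\lesssim2^{-h|w-1|}.\tag{7}$$

The constant term of $c_{m-1}$ corresponds to $w=1-1/m$. A linear term in the coordinates of $V_j$, $j\ne m$, corresponds to $|w-1|=|1/j-1/m|\ge d^{-2}$. So all these coefficients have modulus $\lesssim\eta$. The remaining linear terms add up to $\nabla a_m(v)^Tz_m$.

For the nonlinear terms we use convexity. Let $|y|,|z|\le1$. For all real $t$,
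$$0\le y^T\nabla^2f(z+tv)y=\sum_kb_kt^k,\qquad b_k=y^T\nabla^2c_k(z)y.$$
By (7), $|b_k|\lesssim1$ for all $k$. For $k\ge m$, only monomials of weight at least $1+2/d$ contribute, so that $|b_k|\lesssim2^{-2h/d}=\eta^{4d}$. Since $m-1$ is odd, one of the choices $t=\pm1/\eta$ gives
$$|b_{m-1}|\le\sum_{k\ne m-1}|b_k|\,\eta^{m-1-k}\lesssim\eta.$$
Thus $|\nabla^2c_{m-1}|\lesssim\eta$ on the unit ball. This bounds all coefficients of degree two or more. $\square$

The following procedure takes a point $x$ and numbers $\rho>0$, $K\ge1$. It does not need to know the subspaces $V_m$.

**Elimination Procedure**

*Initialization.* Compute frames $U$ at $(x,\rho)$ and $W$ at $(x,K\rho)$, and put $A=W^{-1}U$. Make the linear change of variables that turns $U$ into the identity. For each even $m$ with $2\le m\le d$, let $\tau_m$ be a rough $(m+1)$th root of $K$, and put
$$Q_m=(I+\tau_m^2A^TA)^{-1}.$$
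Set $P_0=I$, $z^0=x$, $m=2$, and $i=1$.

*$i$th step.* Look for a column $v$ of $P_{i-1}Q_m$ with $|v|\ge1/(2n)$.

*Case (i).* Such a column exists. Let $c$ and $g$ be the coefficients of $t^{m-1}$ in $f(z^{i-1}+tv)$ and $\nabla f(z^{i-1}+tv)$, respectively. If $i>n$ or $g^Tv=0$, abandon the procedure and return $x$. Otherwise set
$$z^i=z^{i-1}-\frac{c}{g^Tv}\,v,\qquad P_i=\Big(I-\frac{vg^T}{g^Tv}\Big)P_{i-1},\tag{8}$$
and go to step $i+1$.

*Case (ii).* No such column exists, and $m+2\le d$. Increase $m$ by 2 and repeat step $i$.

*Case (iii).* No such column exists, and $m+2>d$. Return $z^{i-1}$, expressed in the original variables.

The procedure is cheap on every input.

**Theorem 3.1.** There are an $L_1=(nd)^{O(1)}$ and a moderate $\Gamma_1\ge1$ with the following property. Suppose that $\rho=2^r$, $K=2^h$, $f(x)\le\rho$, $h\ge L_1$, and $[r-2h,r+2h]$ is quiet. Then the procedure returns a point $z$ with
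$$f(z)\le\Gamma_1\,\rho\,K^{-1/d^2}.$$

**Proof.** Take $L_1\ge L$. The formulas (8) are unchanged when $f$ is divided by $\rho$, so we may assume that $r=0$. In the new variables, Lemmas 2.1 and 3.1 give
$$|u|\asymp\|u\|_0,\qquad|x|\lesssim1,\qquad|Au|\asymp\max_j2^{-h/j}|u_j|.\tag{9}$$
By (3), the coefficients of $f$ have modulus $\lesssim1$.

Let $\bar Q_m$ be the orthogonal projector onto $F_m=V_2\oplus\dots\oplus V_m$. First, let us show that
$$|Q_m-\bar Q_m|\lesssim\eta.\tag{10}$$
Put $B=\tau_mA$. Since only even indices occur in (9),
$$|Bu|\lesssim\eta|u|\quad(u\in F_m),\qquad \operatorname{dist}(u,F_m)\lesssim\eta|Bu|\quad(u\in R^n).$$
Moreover, $I-Q_m=Q_mB^TB$ and $|BQ_m|\le1$. Hence
$$|(I-Q_m)\bar Q_m|\lesssim\eta,\qquad|(I-\bar Q_m)Q_m|\lesssim\eta.$$
Both $Q_m$ and $\bar Q_m$ are symmetric, and
$$Q_m-\bar Q_m=Q_m(I-\bar Q_m)-(I-Q_m)\bar Q_m.$$
This proves (10).

Next, we describe an ideal run for comparison. It starts from $\bar P_0=I$. Given a nonzero column $\bar v$ of $\bar P_{i-1}\bar Q_m$, it sets
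$$\ell(u)=\nabla a_m(\bar v)^Tu_m,\qquad\Pi u=u-\frac{\ell(u)}{\ell(\bar v)}\bar v,\qquad\bar P_i=\Pi\bar P_{i-1}.$$
It leaves the current value of $m$ when $\bar P_{i-1}\bar Q_m=0$.

We claim that $\bar P_i$ is always a projector of rank $n-i$ which vanishes on $V_j$ for $j<m$, maps $V_m$ into itself, and is the identity on $V_j$ for $j>m$. Suppose that this holds for $\bar P_{i-1}$. Then $\bar P_{i-1}\bar Q_m$ is a projector onto $\bar P_{i-1}V_m$. So $\bar v\in V_m$, and Euler's identity and (5) give
$$\ell(\bar v)=m\,a_m(\bar v)\asymp|\bar v|^m.\tag{11}$$
The map $\Pi$ preserves $V_m$ and is the identity on the other $V_j$. It projects the range of $\bar P_{i-1}$ onto the intersection of that range with $\ker\ell$. Hence the claim holds for $\bar P_i$. It also survives an increase of $m$, since then $\bar P_{i-1}V_m=\{0\}$. In particular, the ideal run makes exactly $n$ updates and ends with $\bar P_n=0$.

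By (11) and homogeneity, $|\Pi|\le\Gamma$ for a moderate $\Gamma\ge1$ that does not depend on $|\bar v|$. Therefore $|\bar P_i|\le\Gamma^n$. So one moderate number bounds $|\bar P_i|$, $|\bar P_ix|$, and $|\bar v|$ throughout the ideal run.

Finally, we compare the two runs, letting the ideal run choose the same column indices as the actual one. Put
$$e_i=\eta+|P_i-\bar P_i|+|z^i-\bar P_ix|,\qquad e_0=\eta.$$
We show that there is a moderate $\Gamma_2\ge1$, independent of $i$, such that $e_{i-1}\le1/\Gamma_2$ has two consequences. Both runs fall in the same case, and in Case (i),
$$e_i\le\Gamma_2\,e_{i-1}.\tag{12}$$

By (10), we have $|P_{i-1}Q_m-\bar P_{i-1}\bar Q_m|\lesssim e_{i-1}$. This is less than $1/(4n)$ if $\Gamma_2$ is large enough. The projector $\bar P_{i-1}\bar Q_m$ is either zero or has a column of length at least $1/n$. So the two runs fall in the same case. In Case (i) we have $i\le n$ and
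$$|v-\bar v|\lesssim e_{i-1},\qquad|\bar v|\ge1/(4n).$$
Now $c$ and $g$ are polynomials in $(z^{i-1},v)$ with coefficients of modulus $\lesssim1$, and $g$ is the gradient of $c$ in the first argument. Lemma 3.2, applied to $\bar v$, gives
$$|c-\ell(\bar P_{i-1}x)|\lesssim e_{i-1},\qquad|g^T-\ell|\lesssim e_{i-1}.$$
By (11), $\ell(\bar v)\gtrsim1$. Hence $g^Tv\ge\ell(\bar v)/2>0$ if $\Gamma_2$ is large enough. Comparing (8) with the ideal update now gives (12). All constants here depend only on the common bound for the ideal run, and not on $i$.

Choose $L_1$ so that $\Gamma_2^{n+1}\eta\le1$. By induction, the two runs agree to the end, and $|z^n|\le e_n\le\Gamma_2^n\eta$. By (3),
$$f(z^n)\lesssim\eta^2=K^{-1/d^2}.\qquad\square$$

**Example 3.1.** We illustrate the updates (8) on
$$f(x)=(x_1+x_2-3)^2+(x_2-1)^4,\qquad z^0=(0,0).$$
The polynomial grows quadratically along $(1,0)$ and quartically along all other lines. Accordingly, we use the exact projectors $Q_2=\operatorname{diag}(1,0)$ and $Q_4=I$.

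*Step 1.* Here $m=2$, $v=(1,0)$, $c=-6$, and $g=(2,2)$. Thus
$$z^1=(3,0),\qquad P_1=\begin{bmatrix}0&-1\\0&1\end{bmatrix},\qquad P_1Q_2=0.$$

*Step 2.* Now $m=4$, $v=(-1,1)$, and $f(z^1+tv)=(t-1)^4$. Thus $c=-4$ and $g=(0,4)$, which give $z^2=(2,1)$ and $P_2=0$.

The point $z^2$ is the minimizer. By contrast, each Newton step only multiplies the error in $x_2$ by $2/3$.

## 4. Algorithm

The critical numbers are unknown. The algorithm therefore tests each elimination, and adjusts the size of the next attempt according to the outcome. Put $\theta_k=2^{2^k}$. These numbers are computed by squaring and stored. Fix an integer $q=(nd)^{O(1)}$ with
$$q\ge L_1,\qquad q\ge d^2\bigl(1+\log(\Gamma_0\Gamma_1)\bigr).$$

**Algorithm**

*Initialization.* Remove the directions of constancy as in Section 2. Stop if $f$ is unbounded below or constant. Apply the test of Lemma 2.2 to $(x_0,\epsilon\theta_j)$ for $j=0,1,\dots$, until it accepts. Set $x=x_0$, $\rho=\epsilon\theta_j$, and $k=0$.

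*General step.* If $\rho\le\epsilon$, return $x$. Otherwise, run the elimination procedure on $(x,\rho,\theta_k^q)$ to obtain $z$, and test $(z,\rho/\theta_k)$.

*Case (i): success.* If the test accepts, replace $(x,\rho,k)$ by $(z,\rho/\theta_k,k+1)$.

*Case (ii): failure.* Otherwise, compute $x'$ by Lemma 2.3, and replace $(x,\rho,k)$ by $(x',\rho/2,\max(k-1,0))$.

**Theorem 4.1.** Suppose that $f:R^n\to R$ is a convex polynomial of degree at most $d$, and that $d\ge2$, $x_0$, and $\epsilon>0$ are given. If $f$ is unbounded below, the algorithm detects this in $(nd)^{O(1)}$ operations. Otherwise, it returns $x$ with $f(x)\le f^*+\epsilon$ in at most
$$(nd)^{O(1)}\log\log\Big(4+\frac{f(x_0)-f^*}{\epsilon}\Big)$$
operations, as defined in Section 2. The constant in the exponent is absolute.

**Proof.** The unbounded and constant cases were treated in Section 2. By Lemmas 2.2 and 2.3, the inequality $f(x)\le\rho$ holds throughout. So the output is correct.

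Let $H=2^j$ be the value of $\log(\rho/\epsilon)$ after the initialization. The initial test accepts as soon as $\theta_j\ge\Gamma_0\Delta/\epsilon$. Hence
$$j\le\log(H+2)\le(nd)^{O(1)}\log\log(4+\Delta/\epsilon).$$
Each general step is cheap, so it remains to count these steps.

Write $r=\log\rho$ and $\sigma=2^k$. A success lowers $r$ by $\sigma$, and a failure lowers it by 1. By Theorem 3.1 and the choice of $q$, a step succeeds whenever $[r-2q\sigma,r+2q\sigma]$ is quiet.

The critical numbers divide $(\log\epsilon,\log\epsilon+H]$ into at most $nd+1$ intervals $(a,b]$. Fix one of them, and consider the steps that begin with $r\in(a,b]$. Put
$$\delta=1+\min(r-a,\,b-r).$$
Call a step *long* if $\delta\le8q\sigma$, and *short* otherwise. At a failure, $\delta\le1+2q\sigma\le3q\sigma$. So every failure is long.

Within this interval, a long step is followed only by long steps. Indeed, after a failure the new values satisfy
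$$\delta'\le\delta+1\le4q\sigma\le8q\sigma',$$
and after a long success they satisfy
$$\delta'\le\delta+\sigma\le9q\sigma\le8q\sigma'.$$
Thus the short steps come first. Each is a success with $\sigma\le H+1$, and each doubles $\sigma$. There are at most $1+\log(H+1)$ of them.

Next, consider the long steps that succeed or have $k=0$. Each lowers $r$ by $\sigma\ge\delta/(8q)$. In the upper half of the interval, this multiplies $1+b-r$ by at least $1+1/(8q)$. In the lower half, it multiplies $1+r-a$ by at most $1-1/(8q)$. Both quantities are monotone during the run, and they lie in $[1,H+1]$ while $r\in(a,b]$. So there are $O(q\log(H+2))$ such steps.

All other steps are failures with $k>0$. Each of them lowers $k$, so over the whole run they are no more numerous than the successes. The total number of steps is therefore $O(ndq\log(H+2))$. $\square$

**Example 4.1.** Consider $f(x)=x^4-8x$. A point with error at most $\epsilon$ lies within $O(\epsilon^{1/2})$ of $2^{1/3}$. If the point is rational, it has $\Omega(\log(1/\epsilon))$ digits, by Liouville's inequality. When rough roots are returned as powers of two, an operation multiplies the largest number of digits by at most a constant. So $\Omega(\log\log(1/\epsilon))$ operations are needed just to build such a point from the coefficients of $f$.

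## 5. Sign of the Minimum

The constraint $f(x)\le0$ satisfies Slater's condition when $f^*<0$. It defines a translate of $D_f$ when $f^*=0$, and it is infeasible when $f^*>0$. We now determine the complexity of distinguishing these three cases on a Turing machine.

A *straight-line program* computes a polynomial from the variables and the constant 1 by additions, subtractions, and multiplications. PosSLP asks whether a given program without variables computes a positive integer (Ref. 5). The passage from a doubly logarithmic bound to an exact decision follows the treatment of sums of square roots in Refs. 5 and 10.

**Theorem 5.1.**

(a) Suppose that an integer polynomial $f$ is given by a straight-line program, that $d$ is given in unary, and that $f$ is promised to be convex of degree at most $d$. Then the sign of $f^*=\inf_{R^n}f$ can be found in deterministic polynomial time with an oracle for PosSLP.

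(b) PosSLP reduces in polynomial time to deciding whether $f^*>0$, for strongly convex integer polynomials of degree six given as lists of monomials.

**Proof.** (a) Let $s$ be the length of the program, including its variables. The coefficients of $f$ have at most $\tau=2^{O(s)}$ bits. We use the following case of quantifier elimination (Ref. 11, Theorem 14.16): the set
$$\{t:\ f(x)\le t\text{ for some }x\in R^n\}$$
is described by sign conditions on univariate integer polynomials whose coefficients have at most $\tau d^{O(n)}$ bits.

If $f^*$ is finite, it is the endpoint of this set, and so it is a root of a nonzero polynomial of this kind. By Cauchy's root bound, we can choose $p$, polynomial in the input length, such that $\epsilon=2^{-2^p}$ satisfies $|f(0)|<1/\epsilon$ and
$$f^*=0\qquad\text{or}\qquad2\epsilon<|f^*|<1/\epsilon.$$
Compute $\epsilon$ by repeated squaring, and run the algorithm from $x_0=0$. It either detects $f^*=-\infty$ or returns a point $x$. The cases $f^*<0$, $f^*=0$, and $f^*>0$ then correspond to $f(x)<0$, $0\le f(x)\le\epsilon$, and $f(x)>\epsilon$.

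Evaluate $f$ and $\nabla f$ through the given program. By Theorem 4.1, the whole computation consists of polynomially many, say $T$, arithmetic operations, comparisons, and rough roots. Represent each rational number by straight-line programs for its numerator and denominator. Comparisons then become PosSLP queries.

As the rough $j$th root of $a$, take the number $b=2^e$, with $e$ an integer, for which $b^j\le a<(2b)^j$. Its bit length is at most that of $a$ plus a constant. Hence all numbers that occur have $2^{O(T)}$ bits, and $|e|\le2^{O(T)}$. Repeated squaring and binary search find $b$ with a number of arithmetic operations and comparisons that is polynomial in $T$ and $d$. This proves (a).

(b) Arrange the given program in layers, at polynomial cost, as follows. The first layer is a single gate with value 1. Every other gate takes its inputs from the preceding layer. Each later layer consists either of sums, differences, and copies, or only of products. Every layer carries a gate with value 1, so that a product layer can copy a value. Let there be $n$ gates, and let gate $n$ be the output.

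Let $\varphi_i(z)$ be the polynomial $1$, $z_j$, $z_j\pm z_k$, or $z_jz_k$ that describes gate $i$. For $\mu>0$, the triangular system $z=\mu\varphi(z)$ has a unique solution $z(\mu)$. By induction on the layers, $z_i(\mu)$ is the value of gate $i$ times a positive power of $\mu$ that depends only on the layer. Put
$$\beta=10^{-3}n^{-2},\qquad G(z)=\bigl|(1+|z|^2)z-\beta\varphi(z)\bigr|^2,\qquad f(z)=G(z)+\beta z_n^3.$$

First, let us check convexity. Both $G$ and $f$ have the form
$$|z|^2(1+|z|^2)^2+\beta\chi(z),$$
where $\chi$ has degree at most five and its coefficients have total modulus at most $13n^2$. So
$$|\nabla^2\chi(z)|\le260\,n^2\max(1,|z|)^3.$$
The Hessian of the first term is at least $(2+8|z|^2+6|z|^4)I$. Hence $\nabla^2G\succeq I$ and $\nabla^2f\succeq I$ everywhere.

Next, by continuity there is a $\mu\in(0,\beta]$ with $\mu(1+|z(\mu)|^2)=\beta$. The point $z^*=z(\mu)$ is a zero of $G$, and so it minimizes $G$. Strong convexity gives $|z^*|^2\le2G(0)=2\beta^2$. The number $\zeta=z_n^*$ has the sign of the output, and
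$$f(z^*)=\beta\zeta^3,\qquad|\nabla f(z^*)|=3\beta\zeta^2.$$
By the strong convexity of $f$,
$$\beta\zeta^3-\tfrac92\beta^2\zeta^4\le f^*\le\beta\zeta^3.$$
Since $|\zeta|\le2\beta$, the number $f^*$ has the sign of the output. The polynomial $\beta^{-2}f$ has integer coefficients and can be written down in polynomial time. $\square$
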